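# Minimum-Memory Functional Observers Below the Minimum Linear Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many bits a functional observer must carry from one sample to the next. The system is linear, discrete-time and functionally observable. Its state and input are bounded by $R$, its noise is bounded by one, and the required accuracy is fixed above the noise floor. For a controllable system, the minimum memory over all finite-state observers is

$$q_0\log_2R+O(1)\quad\text{bits},$$

where $q_0$ is the sum of the functional observability indices. No spectral condition is needed, and one long register can suffice where every stable linear observer has order at least $n-1$. Without controllability, $q_0$ is replaced by an explicit rational number. If the observer must also recover from an arbitrary internal state, $q_0\log_2R+\log_2\log_2R+O(1)$ bits suffice, and an example shows that the second term can be necessary. That term can be dropped when some algebraically admissible realization of order $q_0$ satisfies the spectral condition on the unit circle.

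## I. Introduction

A functional observer tracks selected linear combinations $z=Lx$ of the state, and it can do so with fewer internal variables than a state observer [1], [2]. Reducing the number of these variables is a classical problem; see [3] and the references in [5].

Fernando [4], [5] separates this problem into an algebraic condition (A) and a spectral condition (S). Condition (A) first becomes feasible at the order

$$q_0=\sum_{j=1}^r\eta_j,$$

where $\eta_1,\ldots,\eta_r$ are the functional observability indices. The least order $\nu_{\min}$ at which both conditions hold satisfies

$$q_0\le\nu_{\min}\le n-p$$

for a functionally observable system with $n$ states and $p$ outputs. The feasible orders are characterized in [5], whose revised version also computes $\nu_{\min}$ by a rank recursion. An example there has $q_0<\nu_{\min}$.

This paper asks how far that minimum can be improved as a bound on storage. Suppose that signals have range $R$ in units of the noise, and call $\log_2R$ bits a *word*. A linear observer of order $\nu_{\min}$, stored entry by entry, occupies $\nu_{\min}$ words. Can a different observer use fewer, and is $q_0$ still a barrier when arbitrary discontinuous updates are allowed?

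There are three contributions, all in discrete time and for a fixed accuracy above the noise floor.

First, for every bounded, convex, symmetric and shift-invariant class of signals, the minimum memory is a sum of logarithms of certain widths, up to an additive term. That term depends only on $r$, the estimation window and the accuracy margin (Theorems 1 and 2).

Second, the widths are evaluated for functionally observable linear systems. For controllable systems, exactly $q_0$ words are needed, up to a bounded number of bits (Theorem 3). The saving over $\nu_{\min}$ words can be a factor of $n-1$. For uncontrollable systems the exact number of words is also found, and it can be fractional (Theorem 4).

Third, the cost of recovering from an arbitrary observer state is bounded. At most $\log_2\log_2R+O(1)$ bits beyond $q_0$ words are needed (Theorem 5), and this is sharp for time-invariant observers (Theorem 7). A bounded number of extra bits suffices if (S) holds on the unit circle at order $q_0$ (Theorem 6).

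Finite-word-length design chooses linear realizations and their register lengths [6], [7]. Data-rate theory restricts the link between sensor and estimator rather than the estimator's storage [8]. Finite memory has been studied for estimating a fixed parameter [9], [10], and a one-shot covering bound for recurrent states appears in [11]. To our knowledge, the minimum memory of a functional observer has not been determined before.

Several tools are borrowed. Harmless overflow is exploited in Hogenauer's filters [12]. Recovering a number from its residue and a prediction is the principle of modulo-PCM [13], [14], a form of coding with side information [15]. Lemma 1 is due to Smolyak [16]. The lower bounds adapt state-distinguishability and crossing-sequence arguments [17], [18], and Theorem 1 follows the row ordering of [4].

## II. Notation and Problem Formulation

### A. Notation

Vectors carry the maximum norm, logarithms have base two, and $[\,\cdot\,]$ denotes entrywise rounding to a nearest integer. We write $(t,i)\prec(k,j)$ if $t<k$, or if $t=k$ and $i<j$.

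Let $A\in\mathbb R^{n\times n}$, $C\in\mathbb R^{p\times n}$ and $L\in\mathbb R^{r\times n}$, where $p,r\ge1$ and the $p+r$ rows of $C$ and $L$ are independent. Let $\mathcal O$ be the row space of the observability matrix of $(A,C)$. Functional observability, that is, $\operatorname{row}L\subseteq\mathcal O$, is assumed for every linear system below.

List the rows

$$C_1A^k,\ldots,C_pA^k,\;L_1A^k,\ldots,L_rA^k,\qquad k=0,1,\ldots \tag{1}$$

A row is *retained* if it is not a linear combination of its predecessors. The row $L_jA^k$ is retained exactly when $k<\eta_j$ [4, Lemma 1].

An *order-$q$ realization* is a matrix $\mathcal L\in\mathbb R^{q\times n}$ whose rows are independent modulo $\operatorname{row}C$ and for which $\operatorname{row}L\subseteq\operatorname{row}C+\operatorname{row}\mathcal L$. The two observer conditions are

$$\operatorname{row}(\mathcal LA)\subseteq\operatorname{row}\begin{pmatrix}\mathcal L\\CA\\C\end{pmatrix}, \tag{A}$$

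$$\operatorname{rank}\begin{pmatrix}\lambda\mathcal L-\mathcal LA\\CA\\C\end{pmatrix}=\operatorname{rank}\begin{pmatrix}\mathcal L\\CA\\C\end{pmatrix}. \tag{S}$$

The least order permitted by (A) is $q_0$ [4, Theorem 2]. The least order permitted by (A) together with (S) for all $\lambda\in\mathbb C$ is $\nu_{\min}$.

Under (A), write $\mathcal LA=N\mathcal L+ECA+(J-NE)C$ and $P=\mathcal L-EC$. For suitable $F,G$, this gives the equations of a linear observer with state matrix $N$:

$$PA=NP+JC,\qquad L=FP+GC. \tag{2}$$

### B. Problem Formulation

Consider

$$x(t+1)=Ax(t)+Bu(t)+d(t),\qquad y(t)=Cx(t)+v(t),\qquad z(t)=Lx(t). \tag{3}$$

For $R\ge2$, a solution on $\mathbb Z$ is *admissible* if, at all times,

$$\|x(t)\|,\ \|u(t)\|\le R,\qquad \|d(t)\|,\ \|v(t)\|\le1.$$

The observer reads the data $a(t)=(y(t),u(t))$ from time zero onward.

**Definition 1 (Finite-state observer).** A finite-state observer consists of a finite set $\mathcal S$ and arbitrary maps $f,g$ with

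$$s(t+1)=f(s(t),a(t))\in\mathcal S,\qquad \hat z(t)=g(s(t),a(t)).$$

It has *accuracy* $\varepsilon$ and *settling time* $T$ if, from a designated state $s(0)$, it satisfies $\|\hat z(t)-z(t)\|\le\varepsilon$ for all $t\ge T$ on every admissible solution. Following [19], it is *self-stabilizing* if this holds from every $s(0)\in\mathcal S$.

The memory of the observer is $\log|\mathcal S|$ bits. As with observer order, fixed coefficients and temporary values within one step are not counted.

For $H\ge1$, the *noise floor* $\gamma_H$ is the supremum of $\|z(H)\|$ over all $R$ and all admissible solutions with $a(0)=\cdots=a(H)=0$. Such a solution and its negative give the same data up to time $H$. Hence, for large $R$, even unlimited memory cannot give settling time $H$ and accuracy below $\gamma_H$.

The noise floor is finite for $H\ge n-1$. Indeed, zero data bound $CA^tx(0)$ independently of $R$ for $t<n$, and $\operatorname{row}(LA^H)\subseteq\mathcal O$.

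Throughout, fix $H\ge1$ and $\varepsilon>\gamma_H$. Let $M(R)$ be the least number of states of an observer with accuracy $\varepsilon$ and some finite settling time. Define $M_{\rm ss}(R)$ likewise for self-stabilizing observers. Asymptotic notation refers to $R\to\infty$, with constants depending only on $A,B,C,L,H,\varepsilon$.

## III. Width Characterization of Observer Memory

### A. Functional Observability Widths

This section uses only the following properties of (3). A *signal class* is a nonempty set $\mathfrak B$ of vector sequences $(a,z)$ on $\mathbb Z$ that is convex, symmetric about zero and invariant under all time shifts, and on which $z$ is uniformly bounded. Definition 1 applies with $\mathfrak B$ as the admissible set. We assume that a number $\gamma_H<\varepsilon$ bounds $\|z(H)\|$ whenever $a(0)=\cdots=a(H)=0$.

**Definition 2 (Widths).** A member of $\mathfrak B$ is *$(k,j)$-hidden* if

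$$a(0)=\cdots=a(k)=0,\qquad |z_i(t)|\le\varepsilon\quad\text{for } t\ge0,\ (t,i)\prec(k,j).$$

The width $\sigma_{j,k}$ is the larger of $\varepsilon$ and the supremum of $|z_j(k)|$ over the $(k,j)$-hidden members.

Shift invariance gives $\sigma_{j,k+1}\le\sigma_{j,k}$, and the assumption on $\gamma_H$ gives $\sigma_{j,k}=\varepsilon$ for $k\ge H$. Put

$$\Pi=\prod_{j=1}^r\prod_{k\ge0}\frac{\sigma_{j,k}}{\varepsilon}.$$

### B. Lower Bound

**Theorem 1 (Memory lower bound).** Every finite-state observer for $\mathfrak B$ with accuracy $\varepsilon$ and finite settling time satisfies

$$|\mathcal S|\ge(2rH)^{-rH}\,\Pi.$$

This remains true if $f$ and $g$ may depend on time.

*Proof.* Put $K=rH$ and $I=\{(k,j):\sigma_{j,k}>\varepsilon\}$, so that $|I|\le K$. Fix $0<\beta<1$. For each $\iota=(k,j)\in I$, choose a $(k,j)$-hidden member $(a^\iota,z^\iota)$ with

$$h_\iota:=z^\iota_j(k)\ge\beta\sigma_{j,k}.$$

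Let $c_\iota$ range over a grid in $[-1/K,1/K]$ with spacing $4\varepsilon/h_\iota$ and at least $h_\iota/(2K\varepsilon)$ points. Since $\sum|c_\iota|\le1$, each combination $\sum c_\iota(a^\iota,z^\iota)$ lies in $\mathfrak B$.

Take two different coefficient vectors, and let $(k,j)$ be the first index at which they differ. All members with this or a later index have zero data on $[0,k]$. The two combinations therefore have the same data there. Each later member has $|z_j(k)|\le\varepsilon$, so the two values of $z_j(k)$ differ by at least

$$4\varepsilon-(K-1)\frac2K\,\varepsilon>2\varepsilon.$$

Delay all the combinations by the settling time $T$. If two of them led to the same state $s(T)$, they would give the same estimate at time $T+k$, and one error would exceed $\varepsilon$. Hence

$$|\mathcal S|\ge\prod_{\iota\in I}\frac{h_\iota}{2K\varepsilon}\ge\Bigl(\frac{\beta}{2K}\Bigr)^K\Pi.$$

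Let $\beta\to1$. ∎

### C. Wrap-Around Construction

**Lemma 1 (Linear prediction [16]).** Let $\mathcal Q\subseteq\mathbb R^l\times\mathbb R$ be nonempty, convex and symmetric, with bounded last coordinate. Suppose that $|\zeta|\le\sigma$ whenever $(0,\zeta)\in\mathcal Q$. Then some linear map $\ell$ satisfies $|\zeta-\ell(\omega)|\le\sigma$ for all $(\omega,\zeta)\in\mathcal Q$.

*Proof.* The function $\omega\mapsto\sup\{\zeta:(\omega,\zeta)\in\mathcal Q\}$ is finite and concave on a symmetric convex set. Zero lies in the relative interior of that set, so the function has a supergradient $\ell$ there. Thus $\zeta\le\sigma+\ell(\omega)$ on $\mathcal Q$. Symmetry gives the other inequality. ∎

**Lemma 2 (Wrap-around register).** Let the terms of $\zeta=c_0+\cdots+c_k$, $k\ge1$, arrive at consecutive times. Suppose that a reference $\rho$ with $|\zeta-\rho|\le D$ arrives with the last term. For $0<\delta\le D$, a register with at most $3kD/\delta$ values suffices to compute, at that time, a number $\tilde\zeta$ with $|\tilde\zeta-\zeta|\le\delta$.

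*Proof.* Put $h=2\delta/k$ and

$$Q=\lfloor k(D+\delta)/\delta\rfloor+1\le3kD/\delta.$$

Accumulate the integers $[c_i/h]$, $i<k$, modulo $Q$. The number

$$\tilde\zeta=c_k+h\sum_{i<k}[c_i/h]$$

is within $\delta$ of $\zeta$, and the register and $c_k$ determine it modulo $Qh$. Since $|\tilde\zeta-\rho|\le D+\delta<Qh/2$, it is the member of its residue class nearest to $\rho$. ∎

We call $D$ the *range* of the register and $\delta$ its *tolerance*. The observer below chains such registers, so that a prediction from a short window is the reference for a prediction from the next longer one.

**Theorem 2 (Matching construction).** There is a finite-state observer for $\mathfrak B$ with accuracy $\varepsilon$, settling time $H$ and

$$|\mathcal S|\le 2H\,(9H)^{rH(H+1)/2}\Bigl(\frac{\varepsilon}{\varepsilon-\gamma_H}\Bigr)^{rH}\Pi. \tag{4}$$

*Proof.* *Predictors.* Apply Lemma 1 with $\zeta=z_j(k)$. Let $\omega$ consist of $a(0),\ldots,a(k)$ and the entries $z_i(t)$ with $t\ge0$ and $(t,i)\prec(k,j)$, each of the latter perturbed by an arbitrary amount of size at most $\varepsilon$. If $\omega=0$, the underlying member of $\mathfrak B$ is $(k,j)$-hidden.

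After a time shift, we obtain a linear predictor $\zeta_k$ of $z_j(\tau)$. It uses the data and the earlier estimates in the window $[\tau-k,\tau]$. Whenever those estimates have error at most $\varepsilon$,

$$|\zeta_k-z_j(\tau)|\le\sigma_{j,k}. \tag{5}$$

Lemma 1 also gives a linear function $\zeta_*$ of $a(\tau-H),\ldots,a(\tau)$ alone with

$$|\zeta_*-z_j(\tau)|\le\gamma_H. \tag{6}$$

*Registers.* For each target $(\tau,j)$ with $\tau\ge H$, put $\kappa=\min\{\tau-H,H-1\}$. Use Lemma 2 to accumulate

- $\zeta_k$ for $1\le k\le\kappa$, with range $3\sigma_{j,k-1}$ and tolerance $\sigma_{j,k}$;
- $\zeta_*$, with range $3\sigma_{j,\kappa}$ and tolerance $\varepsilon-\gamma_H$.

The choice of $\kappa$ ensures that only estimates from time $H$ onward are used.

At time $\tau$, treat $j=1,\ldots,r$ in turn. Compute $\tilde\zeta_0=\zeta_0$ directly. Decode $\tilde\zeta_k$ with reference $\tilde\zeta_{k-1}$, for $k=1,\ldots,\kappa$. Finally, decode $\tilde\zeta_*$ with reference $\tilde\zeta_\kappa$, and output $\hat z_j(\tau)=\tilde\zeta_*$.

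*Accuracy.* Assume that all earlier targets have been estimated within $\varepsilon$, so that (5) holds. We claim that $|\tilde\zeta_k-z_j(\tau)|\le2\sigma_{j,k}$. This is clear for $k=0$. If it holds for $k-1$, then

$$|\zeta_k-\tilde\zeta_{k-1}|\le\sigma_{j,k}+2\sigma_{j,k-1}\le3\sigma_{j,k-1},$$

and Lemma 2 gives the claim for $k$. In the same way, $|\zeta_*-\tilde\zeta_\kappa|\le3\sigma_{j,\kappa}$. Lemma 2 and (6) then give $|\hat z_j(\tau)-z_j(\tau)|\le\varepsilon$.

*State count.* The state $s(t)$ holds registers for the targets with $\tau=t+i\ge H$ and $0\le i<H$. For one target, these are the registers of $\zeta_*$ and of $\zeta_k$ with $i<k\le\kappa$. There are at most $H-i$ of them, and the product of their sizes telescopes to at most

$$(9H)^{H-i}\,\frac{\sigma_{j,\min\{i,\kappa\}}}{\varepsilon-\gamma_H}.$$

The index $\min\{i,\kappa\}$ equals $i$ if $t\ge H$, and equals $\tau-H$ if $t<H$. In either case, different target times give different indices in $\{0,\ldots,H-1\}$. Multiplying over the targets gives (4) without the factor $2H$.

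The register layout and update rule are the same for all $t\ge2H-1$. Storing the counter $\min\{t,2H-1\}$ therefore makes the observer time-invariant and contributes the remaining factor. ∎

**Remark 1.** Theorems 1 and 2 place the minimum memory within

$$O\Bigl(rH^2\log(2H)+rH\log\frac{r\varepsilon}{\varepsilon-\gamma_H}\Bigr)$$

bits of $\log\Pi$, with an absolute implied constant. The state dimension, the number of sensors and the signal range do not appear in this term.

## IV. The Memory Exponent

We now take $\mathfrak B$ to be the set of admissible pairs $(a,z)$ of (3). If $u(0)=\cdots=u(k)=0$, then

$$y(t)=CA^tx(0)+O(1),\qquad z(t)=LA^tx(0)+O(1),\qquad 0\le t\le k. \tag{7}$$

In particular, on a $(k,j)$-hidden solution, every predecessor of $L_jA^k$ in (1) takes a value $O(1)$ at $x(0)$.

### A. Controllable Systems

**Theorem 3 (Memory at the algebraic order).** For a functionally observable system and $\varepsilon>\gamma_H$, there is an observer with accuracy $\varepsilon$, settling time $H$ and $O(R^{q_0})$ states. If $(A,B)$ is controllable, then

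$$\log M(R)=q_0\log R+O(1).$$

*Proof.* Every width is $O(R)$. If $k\ge\eta_j$, then $L_jA^k$ is a combination of its predecessors, so (7) gives $\sigma_{j,k}=O(1)$. Hence $\Pi=O(R^{q_0})$, and Theorem 2 gives the observer.

Now assume controllability, and let $k<\eta_j$. Since $L_jA^k$ is retained, some vector $\xi$ is annihilated by all its predecessors and satisfies $L_jA^k\xi=1$. Without noise, steer the system from rest to $x(0)=\xi$, apply zero input on $[0,k]$, and steer it back to rest.

Multiply this fixed solution by $cR$, where $c>0$ is small. The result is admissible and $(k,j)$-hidden, so $\sigma_{j,k}\ge cR$. There are $q_0$ such pairs $(k,j)$, and Theorem 1 gives the lower bound. ∎

### B. Uncontrollable Systems

Noise can drive an uncontrollable mode on the unit circle to an amplitude between $1$ and $R$. This leads to fractional exponents.

Let $\mathcal R$ be the reachable subspace, and let $\bar A$ be the map induced by $A$ on $\mathbb R^n/\mathcal R$. Choose a complex Jordan basis of $\bar A$ whose set of chains is closed under conjugation. For a chain $b_1,\ldots,b_\mu$ with

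$$(\bar A-\lambda I)b_i=b_{i-1},\qquad b_0=0,$$

give $b_i$ the *weight* $1-(i-1)/\mu$ if $|\lambda|=1$, and the weight zero otherwise.

For $0<\theta\le1$, let $\mathcal V_\theta$ consist of the real vectors that, modulo $\mathcal R$, involve only basis vectors of weight at least $\theta$. Let $q(\theta)$ be the number of rows $L_jA^k$ retained when all rows in (1) are restricted to $\mathcal V_\theta$.

**Theorem 4 (General memory exponent).** For every functionally observable system and $\varepsilon>\gamma_H$,

$$\log M(R)=q_*\log R+O(1),\qquad q_*=\int_0^1q(\theta)\,d\theta.$$

The number $q_*$ is rational and at most $q_0$.

*Proof.* The row $L_jA^k$ is retained on a subspace exactly when some vector of that subspace is annihilated by its predecessors but not by the row itself. It is therefore retained on $\mathcal V_\theta$ for $\theta$ in an interval $(0,\theta_{j,k}]$. The endpoint is zero, one or a weight, and it is zero for $k\ge\eta_j$.

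Thus $q_*=\sum\theta_{j,k}$ is rational and at most $q_0$. By Theorems 1 and 2, it remains to prove

$$\sigma_{j,k}=\Theta(R^{\theta_{j,k}}). \tag{8}$$

*Size of the coordinates.* On an admissible solution, the coordinates along one chain satisfy

$$\chi_i(t+1)=\lambda\chi_i(t)+\chi_{i+1}(t)+O(1),\qquad\chi_{\mu+1}=0.$$

If $|\lambda|\ne1$, taking suprema over $t\in\mathbb Z$ gives

$$\bigl|1-|\lambda|\bigr|\sup|\chi_i|\le\sup|\chi_{i+1}|+O(1),$$

so all these coordinates are $O(1)$.

If $|\lambda|=1$, we use a discrete Landau–Kolmogorov estimate. Put $\omega_i(t)=\lambda^{1-i-t}\chi_i(t)$, and let $\Delta$ be the forward difference. Then $\Delta\omega_i=\omega_{i+1}+O(1)$, whence

$$\omega_i=\Delta^{i-1}\omega_1+O(1),\qquad\Delta^\mu\omega_1=O(1),\qquad\omega_1=O(R).$$

Let $\ell=\lceil R^{1/\mu}\rceil$. On the integers in $[0,\mu\ell]$, the Newton polynomial

$$\pi(t)=\sum_{i=0}^{\mu-1}\binom ti\Delta^i\omega_1(0)$$

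differs from $\omega_1$ by $O(\ell^\mu)=O(R)$. Interpolation at $0,\ell,\ldots,(\mu-1)\ell$ shows that its coefficient of $t^i$ is $O(R\ell^{-i})$. Since $\Delta^i\pi(0)$ is a fixed combination of the coefficients of degree at least $i$, we obtain $\Delta^i\omega_1(0)=O(R^{1-i/\mu})$.

Consequently, every coordinate of $x(0)$ of weight $\theta$ is $O(R^\theta)$.

*Upper bound in (8).* Put $\theta=\theta_{j,k}$. The case $\theta=1$ is immediate. Otherwise,

$$x(0)=\xi+O(R^\theta),\qquad\xi\in\mathcal V_{\theta'},$$

for a fixed $\theta'$ slightly larger than $\theta$. On $\mathcal V_{\theta'}$, the row $L_jA^k$ is a combination of its predecessors. On a $(k,j)$-hidden solution, these take values $O(1)$ at $x(0)$, and hence $O(R^\theta)$ at $\xi$. By (7), $z_j(k)=O(R^\theta)$.

*Lower bound in (8).* We may assume $\theta=\theta_{j,k}>0$. Choose $\xi\in\mathcal V_\theta$ annihilated by the predecessors of $L_jA^k$, with $L_jA^k\xi=1$.

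Consider a basis vector $b_i$ of weight at least $\theta$, with $\lambda,\mu,\ell$ as above. Fix a smooth compactly supported function $\psi$ equal to one on $[0,\mu]$, and set

$$\omega_1(t)=\lambda^{1-i}R^\theta\binom{t}{i-1}\psi(t/\ell),\qquad \omega_l=\Delta^{l-1}\omega_1\quad(2\le l\le\mu).$$

The $l$th derivative of $\omega_1$, and hence its $l$th difference, is $O(R^\theta\ell^{\,i-1-l})=O(R^{1-l/\mu})$. These functions therefore define a solution modulo $\mathcal R$ with size $O(R)$, disturbance $O(1)$ and value $R^\theta b_i$ at time zero. Linear combinations and real parts give such a solution with value $R^\theta\xi$ modulo $\mathcal R$.

Lift it to (3) by applying deadbeat feedback to the reachable part. This keeps $x$ and $u$ of size $O(R)$. Then add a finitely supported noise-free solution in $\mathcal R$, also of size $O(R)$, to arrange

$$x(0)=R^\theta\xi,\qquad u(0)=\cdots=u(k)=0.$$

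As in (7), $Cx(t)=O(1)$ on $[0,k]$, the target entries there that precede $z_j(k)$ are $O(1)$, and $z_j(k)=R^\theta+O(1)$. Set $v=-Cx$ on $[0,k]$ and $v=0$ elsewhere. Multiplication by a small constant, independent of $R$, makes the solution admissible and $(k,j)$-hidden. This proves (8). ∎

## V. Self-Stabilization and Condition (S)

The observer of Theorem 2 relies on its own earlier estimates, so it need not recover if its memory is corrupted. A stable linear observer does recover. This section bounds the memory needed to restore that property.

### A. Integer Tracking

Let $\mathcal L$ be any order-$q_0$ realization satisfying (A), and let $\mathcal X=\operatorname{row}C+\operatorname{row}\mathcal L$. Condition (A) reads

$$\mathcal XA\subseteq\mathcal X+\operatorname{row}(CA).$$

The space $\mathcal X\cap\mathcal O$ satisfies the same inclusion, because $\mathcal O$ is $A$-invariant and contains $\operatorname{row}(CA)$. It also contains the rows of $C$ and $L$. Minimality of $q_0$ therefore gives $\mathcal X\subseteq\mathcal O$.

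Take $P,N,J,F,G$ as in (2). Since $\operatorname{row}(PA^n)\subseteq\mathcal O$, there are fixed matrices $\Phi_i$ for which the integer vector

$$\varphi(t)=\sum_{i=1}^n[\Phi_i\,a(t-i)]\in\mathbb Z^{q_0} \tag{9}$$

equals $Px(t)+O(1)$. Choose an integer $W=\Theta(R)$ bounding every partial sum in (9). By (2), there is a constant $D\ge1$ such that

$$\|\varphi(t+1)-N\varphi(t)-Jy(t)-PBu(t)\|\le D. \tag{10}$$

Moreover, $z(t)=F\varphi(t)+Gy(t)+O(1)$.

Fix an integer $Q>2D$, independent of $R$. Both observers below contain:

1. an integer vector $w\in[-W,W]^{q_0}$;
2. a delay line of partial sums of (9) modulo $Q$, which supplies $\varphi(t+1)\bmod Q$ at time $t$;
3. a delay line of wrap-around registers for the predictors (6), with constant range and tolerance $\varepsilon-\gamma_H$, decoded with reference $Fw+Gy$ to give $\hat z$.

The delay lines have $O(1)$ states and are driven only by the data. They are therefore correct from time $t_0=\max\{n,H\}$ onward, whatever their initial contents.

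Put $e=w-\varphi$. With a large enough constant range in item 3, the output has accuracy $\varepsilon$ whenever $t\ge t_0$ and $e(t)=0$.

A *tracking step* computes

$$\bar w=Nw(t)+Jy(t)+PBu(t)$$

and proposes the point $w'$ of $\varphi(t+1)+Q\mathbb Z^{q_0}$ that is entrywise nearest to $\bar w$. By (10), for $t\ge t_0$,

$$e(t)=0\quad\Longrightarrow\quad w'=\varphi(t+1). \tag{11}$$

This holds for any $N$, stable or not. It remains to drive $e$ to zero.

### B. Recovery Without a Spectral Condition

**Theorem 5 (Recovery by a sweep of scales).** Assume functional observability and $\varepsilon>\gamma_H$. For every integer $m\ge1$, there is a self-stabilizing observer with accuracy $\varepsilon$, settling time $t_0+2nm$ and

$$|\mathcal S|=O\bigl(m\,R^{q_0(1+1/m)}\bigr),$$

uniformly in $m$. In particular,

$$\log M_{\rm ss}(R)\le q_0\log R+\log\log R+O(1).$$

*Proof.* At each time, perform a tracking step and clip $w'$ to $[-W,W]^{q_0}$. Clipping does not increase the error. For $t\ge t_0$, the new error is therefore at most $\|N\|\,\|e(t)\|+D+Q/2$. By (11) and the integrality of $e$, it is at most $b\|e(t)\|$, where $b=\|N\|+D+Q/2$.

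Put $\Lambda=(2W)^{1/m}$. A cyclic counter with $nm$ values runs through stages $i=m-1,\ldots,0$, each lasting $n$ steps. A stage starting at time $t_1$ accumulates each entry of $\varphi(t_1+n)$ by Lemma 2, with

$$\text{range }\ b^n\Lambda^{i+1},\qquad\text{tolerance }\ \Lambda^i/4.$$

This takes $q_0$ registers, each with at most $12nb^n\Lambda$ values.

In the last step of the stage, decode $\tilde\varphi$, using the tentative value of $w(t_1+n)$ as reference. Move each entry of $w(t_1+n)$ to the nearest integer in $[-W,W]$ that lies within $\Lambda^i/4$ of the corresponding entry of $\tilde\varphi$. If no such integer exists, leave the entry unchanged.

Suppose that $t_1\ge t_0$ and $\|e(t_1)\|\le\Lambda^{i+1}$. Then the reference is within range, so $\|\tilde\varphi-\varphi(t_1+n)\|\le\Lambda^i/4$. Each entry of $\varphi(t_1+n)$ is thus an eligible integer, and

$$\|e(t_1+n)\|\le\Lambda^i/2.$$

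If $e(t_1)=0$, no entry moves, and the error remains zero throughout the stage.

A full sweep begins within $nm$ steps of $t_0$. At its start, $\|e\|\le2W=\Lambda^m$. At its end, $\|e\|\le1/2$, so $e=0$ then and at all later times.

The number of states is $O\bigl(m(2W+1)^{q_0}\Lambda^{q_0}\bigr)$, as claimed. The last assertion follows with $m=\lceil\log R\rceil$. ∎

### C. Recovery Under Condition (S) on the Unit Circle

**Theorem 6 (Bounded recovery overhead).** Assume functional observability and $\varepsilon>\gamma_H$. Suppose that some order-$q_0$ realization satisfies (A), and satisfies (S) for all $|\lambda|=1$. Then there is a self-stabilizing observer with accuracy $\varepsilon$, $O(R^{q_0})$ states and settling time $O(\log R)$.

*Proof.* We first choose $N$ without eigenvalues on the unit circle, by the standard argument of [2]. Let the rows of $(\Psi_1\ \Psi_2\ \Psi_3)$ span the left nullspace of the stack of $\mathcal L$, $CA$ and $C$. If $N_0$ is one choice of $N$, then so is $N_0+X\Psi_1$ for every $X$.

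Suppose that $N_0\zeta=\lambda\zeta$ and $\Psi_1\zeta=0$, with $\zeta\ne0$. Then some $\xi$ satisfies $\mathcal L\xi=\zeta$ and $CA\xi=C\xi=0$. This gives $(\lambda\mathcal L-\mathcal LA)\xi=0$, so, in view of (A), condition (S) fails at $\lambda$. Thus $(N_0,\Psi_1)$ has no unobservable eigenvalue on the unit circle. Choose $X$ to place the observable eigenvalues at zero.

The observer has two modes. In tracking mode, it accepts $w(t+1)=w'$ if

$$\|w'-\bar w\|\le D\qquad\text{and}\qquad\|w'\|\le W.$$

Otherwise it restarts. A restart clears $w$, spends $n$ steps accumulating (9) in $w$ with clipping to $[-W,W]^{q_0}$, and then resumes tracking.

A complete restart ends with $e=0$. By (10) and (11), tracking with $e=0$ at a time $t\ge t_0$ continues forever with zero error.

The observer is in tracking mode at some time $t_1\in[t_0,t_0+n]$. Fix $\ell\ge1$. If a restart is triggered in $[t_1,t_1+2\ell]$, recovery follows within $n+1$ further steps. Otherwise, on this interval,

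$$\|e(t)\|\le2W,\qquad\|e(t+1)-Ne(t)\|\le2D,\qquad e(t+1)\in Q\mathbb Z^{q_0}.$$

Propagate the stable component of $e$ forward from $t_1$ and the unstable component backward from $t_1+2\ell$. This gives

$$\|e(t_1+\ell)\|\le c\,(D+\varrho^\ell W),$$

where $c\ge1$ and $0<\varrho<1$ depend only on $N$.

Take $Q>2cD$, and take $\ell=O(\log R)$ with $\varrho^\ell W\le D$. Then $e(t_1+\ell)$ lies in $Q\mathbb Z^{q_0}$ and has norm less than $Q$, so it is zero. The mode counter has $n+1$ values, which completes the state count. ∎

**Remark 2.** Unstable fixed poles are harmless here because they amplify an error until it is detected. Stable fixed poles shrink an error until the residue corrects it.

## VI. Illustrative Examples

### A. One Word Where the Linear Order Is $n-1$

Let $n\ge4$ and $\lambda_0\in\mathbb R\setminus\{0\}$. With $e_i$ denoting the standard basis vectors, consider the delay line

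$$Ae_i=e_{i+1}\ \ (i<n),\qquad Ae_n=0,\qquad B=e_1,$$

$$C=e_n^T,\qquad L=(1,\lambda_0,\ldots,\lambda_0^{n-1}). \tag{12}$$

The system is controllable and observable, and

$$L(A-\lambda_0I)=-\lambda_0^nC. \tag{13}$$

Hence $q_0=1$, and Theorem 3 gives $M(R)=\Theta(R)$.

Suppose that (2) has a solution of order $q\le n-2$, and let $\chi$ be the characteristic polynomial of $N$. Iterating $PA=NP+JC$ and using $\chi(N)=0$ gives $L\chi(A)=C\beta(A)$ for a polynomial $\beta$ of degree at most $q$. Multiplication by $A-\lambda_0I$ yields

$$-\lambda_0^nC\chi(A)=C\beta(A)(A-\lambda_0I).$$

The rows $C,\ldots,CA^{n-1}$ are independent and $q+1\le n-1$. Therefore

$$-\lambda_0^n\chi(\lambda)=(\lambda-\lambda_0)\beta(\lambda),$$

and $\lambda_0$ is an eigenvalue of $N$.

It follows that $\nu_{\min}=n-1$. If $|\lambda_0|\ge1$, even stability of $N$ requires order at least $n-1$.

By (13), the realization $\mathcal L=L$ satisfies (S) at every $\lambda\ne\lambda_0$. Theorem 6 thus gives $M_{\rm ss}(R)=\Theta(R)$ whenever $|\lambda_0|\ne1$.

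### B. Explicit Observer Realization

Take $\lambda_0=1$, $n=14$ and $R=2^{27}$. With rounded storage, the deadbeat observer of order $13$ is

$$\hat z(t)=y(t)+\sum_{i=1}^{13}[u(t-i)].$$

Storing its thirteen samples takes more than $13\cdot28=364$ bits.

Instead, store the sum $w(t)=\sum_{i=1}^{14}[u(t-i)]$ and the fourteen summands modulo $32$. The noise bounds give

$$\bigl|y(t)-[u(t-14)]\bigr|\le15.5,$$

so $y(t)$ and the oldest residue determine the integer $c(t)=[u(t-14)]$. Set

$$\hat z(t)=w(t)-c(t)+y(t),\qquad w(t+1)=w(t)-c(t)+[u(t)].$$

Start from $w(0)=0$ and omit the subtraction during the first fourteen steps.

From time $14$ onward, the two observers have identical outputs. The second uses $32$ bits for $w$, $70$ for the residues and $4$ for the start-up counter, or $106$ bits in all.

### C. Necessity of the Recovery Overhead

For $\lambda_0=1$, the fixed pole lies on the unit circle. The next result shows that the final bound in Theorem 5 cannot be improved.

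**Theorem 7 (Recovery lower bound).** Consider (12) with $n\ge4$ and $\lambda_0=1$, and let $K=\lfloor R/(3\varepsilon)\rfloor\ge2$. Every self-stabilizing observer in the time-invariant form of Definition 1, with accuracy $\varepsilon$ and settling time $T$, satisfies

$$|\mathcal S|\ge K\max\Bigl\{\tfrac12\log K,\ K^{1/(2\lceil T/n\rceil+1)}\Bigr\}. \tag{14}$$

Consequently, for $\varepsilon>\gamma_H$,

$$\log M_{\rm ss}(R)=\log R+\log\log R+O(1).$$

*Proof.* Let $\mathcal G=\{3\varepsilon,6\varepsilon,\ldots,3K\varepsilon\}$. The $K$ sets

$$\mathcal S_c=\{s\in\mathcal S:|g(s,0)-c|\le\varepsilon\},\qquad c\in\mathcal G,$$

are disjoint. It suffices to bound each of their sizes from below by the maximum in (14).

Fix $c$. For $\alpha,\beta\in\mathcal G$, let $U(\alpha,\beta)$ be the noise-free solution whose input has period $n$ and takes the values

$$0,\ \alpha,\ 0,\ c-\beta,\ 0,\ldots,0$$

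at phases $0,\ldots,n-1$. This solution is admissible. It has $y(t)=u(t-n)=u(t)$ and constant target $z=c+\alpha-\beta$.

The data vanish at phases $0$ and $2$. The transition of the observer from phase $0$ to phase $2$ is a map $f_\alpha$ that does not depend on $\beta$. The transition from phase $2$ to the next phase $0$ is a map $f'_\beta$ that does not depend on $\alpha$.

Run the observer on $U(\alpha,\alpha)$. Let $X_\alpha$ and $Y_\alpha$ be the sets of states visited after time $T$ at phases $0$ and $2$, respectively. They are nonempty subsets of $\mathcal S_c$, and

$$f_\alpha(X_\alpha)\subseteq Y_\alpha,\qquad f'_\alpha(Y_\alpha)\subseteq X_\alpha.$$

Suppose that $(X_\alpha,Y_\alpha)=(X_\beta,Y_\beta)$ with $\alpha\ne\beta$. Start the observer in $X_\alpha$ and run it on $U(\alpha,\beta)$. It returns to $X_\alpha\subseteq\mathcal S_c$ at every multiple of $n$, where its error is at least $|\alpha-\beta|-\varepsilon\ge2\varepsilon$. This contradicts self-stabilization. The $K$ pairs of sets are therefore distinct, and

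$$4^{|\mathcal S_c|}\ge K.$$

For the second bound, put $l=\lceil T/n\rceil$. From the run on $U(\alpha,\alpha)$, record $2l+1$ successive states after time $T$ at phases $0,2,0,\ldots,2,0$.

Suppose that $\alpha\ne\beta$ give the same record. Started from its first state on $U(\alpha,\beta)$, the observer follows that record. It is then in $\mathcal S_c$ at time $ln\ge T$, which is again a contradiction. Hence

$$|\mathcal S_c|^{2l+1}\ge K.$$

This proves (14). Theorem 5 supplies the matching upper bound on $M_{\rm ss}(R)$. ∎

**Remark 3 (Memory versus recovery time).** For $T\ge t_0+2n$, apply Theorem 5 with

$$m=\min\bigl\{\lfloor(T-t_0)/(2n)\rfloor,\ \lceil\log R\rceil\bigr\}.$$

Together with (14), this shows that recovery within $T$ steps in this example takes

$$\log R+\Theta\Bigl(\frac{\log R}{T}+\log\log R\Bigr)$$

bits, uniformly in $T$.

### D. A Fractional Number of Words

Consider the chain of integrators

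$$x_i(t+1)=x_i(t)+x_{i+1}(t)+d_i(t),\qquad x_{n+1}=0,$$

with $B=0$, $y=x_1+v$ and $z=(x_2,\ldots,x_n)^T$. Here $q_0=\nu_{\min}=n-1$.

The vector $e_i$ has weight $1-(i-1)/n$, and $q(\theta)$ counts the indices $i\ge2$ of weight at least $\theta$. Theorem 4 gives

$$q_*=\sum_{i=2}^n\Bigl(1-\frac{i-1}{n}\Bigr)=\frac{n-1}{2}.$$

### E. Interpretation

All three systems in the table have $\nu_{\min}=n-1$. Memory is given in bits, up to an additive constant.

| System | $q_0$ | Minimum memory | With self-stabilization |
|---|---|---|---|
| (12) with $\lambda_0=2$ | $1$ | $\log R$ | $\log R$ |
| (12) with $\lambda_0=1$ | $1$ | $\log R$ | $\log R+\log\log R$ |
| Integrator chain | $n-1$ | $\frac{n-1}{2}\log R$ | not determined here |

In the first two rows, a stable linear observer needs $n-2$ extra variables to correct its error. The measurements later reveal the leading digits of those variables, so only their residues have to be kept.

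## VII. Discussion and Conclusion

### A. Discussion

The results leave the minimality of $\nu_{\min}$ among linear observers intact. The saving comes from modular arithmetic, and it concerns storage rather than the number of arithmetic operations. The additive constants can be large, so the gain is greatest when the signal range far exceeds the noise.

A continuous-time plant is covered through its sampled model, whose indices may differ from those of the original matrices. The lower bound of Theorem 7 counts any clock as part of the memory, whereas Theorem 1 permits a free clock.

The hypothesis of Theorem 6 is proved sufficient only. Theorem 7 shows that it cannot be dropped, but the exact recovery overhead of every individual system is not determined here.

### B. Conclusion

For controllable, functionally observable discrete-time systems with bounded signals and noise, and for any fixed accuracy above the noise floor, observer storage can be reduced from $\nu_{\min}$ words to $q_0$ words plus a bounded number of bits. No nonlinear or time-varying observer improves on this by more than a constant. Recovery from an arbitrary observer state adds at most $\log\log R+O(1)$ bits, and some systems need that many. The algebraic order $q_0$ is therefore the exact memory exponent, including when no stable linear observer of that order exists.
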